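# Separating immunological and behavioral effects when blinding fails completely: a sharp information threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that separate the immunological and behavioral effects of a vaccine rely on some participants being wrong, or unsure, about what they received. We show that these effects can be separated even when everyone can tell vaccine from placebo. The design randomizes a continuous dose and tells each participant an interval that contains it. Beliefs are not measured, need not be rational, and may be confounded with the outcome in any way. When risk is smooth in the believed dose, the cumulative immunological and behavioral effects are identified if side effects reveal a vanishing fraction of the binary digits of the dose. This threshold is sharp. If side effects reveal $h$ nats per digit, the worst-case width of the identified set is of order $\sqrt h$, even with a blinding assessment. Among trials with truthful messages, the minimax error is of order $\sqrt{H/\log n}$ when side effects carry $H$ nats in total, and of order $n^{-1/4}$ when nearby doses usually feel the same.

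## 1 Introduction

People who think they are protected may take more risks, so a vaccine can affect infection through both immunity and behavior [1, 2]. Blinding is meant to remove the second pathway, but side effects often reveal the assignment. In one COVID-19 trial, adverse events occurred in 57% of vaccine recipients and 23% of placebo recipients [3]. For some treatments almost nothing is left of the blind: in psychedelic trials that assessed it, 94% to 100% of participants recognized the active drug [4].

Stensrud, Nevo and Obolski [1] defined immunological and behavioral effects through a four-arm trial, which randomizes both the vaccine and a possibly false message about it. They showed that a conventional trial with a measured belief can replace this deceptive trial under two conditions. Belief and outcome must have no unmeasured confounding, and each belief must occur in each arm. Loewinger et al. [5] studied related controlled direct effects for psychedelics. Axelrod, Obolski and Nevo [3] dropped the first condition and obtained bounds. When everyone guesses correctly, their linear programming bounds leave the risks under false messages unrestricted. Other recent approaches require proxies or negative control infections [6, 7].

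A separate literature varies beliefs by announcing different allocation probabilities [8, 9, 10]. It relies on the blind holding within each group, and learning from bodily responses brings the bias back [11].

This leaves a basic question. If the blind fails for everyone, can the two effects be separated without lying to participants?

In this article we show that they can, provided that the dose is divisible. A participant who recognizes a large dose still cannot feel its exact size. Each binary digit of the dose can be viewed as the assignment in a small trial, and a finite amount of information can unblind only a few of these trials. We make three contributions.

1. We identify the two effects under arbitrary unmeasured confounding, without overlap between placebo and full dose, and without measuring beliefs or side effects (Theorem 1).
2. We prove that our information condition is the exact threshold for identification (Theorem 2).
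3. We determine minimax rates over all trials with truthful messages (Theorem 3).

Our estimands are the cumulative direct and indirect effects of Kawakami and Tian [12], which have the form of Aumann–Shapley values [13]. The use of the chain rule to find steps at which little information is gained is familiar from fractal geometry [14] and approximation algorithms [15]. Small random perturbations have been used to estimate derivatives in other experiments [16]. What is new here is the application of the chain rule to blinding, the observation that all unmeasured confounding costs one bit, and the matching lower bounds.

## 2 Preliminaries

Let $A\in[0,1]$ be the dose, where $0$ is placebo and $1$ is the full dose. A *message* $M$ is a nonempty closed interval in $[0,1]$, which the participant is told contains the dose. We write $m$ for the message $\{m\}$. The outcome $Y\in[0,1]$ is, for example, an indicator of infection. Superscripts denote counterfactuals. As in [1], we assume consistency and no interference.

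Let $U$ collect all characteristics of a participant, measured or not, together with any chance events that influence sensations and beliefs. Let $S^a=s(a,U)$ be everything that the participant knows or feels under dose $a$, apart from the message. It includes side effects, known personal traits and private randomization. Let $B\in[0,1]$ be the dose that the participant believes they received. All spaces are standard Borel and all functions are measurable.

**Assumption 1 (The message is believed).** For some function $g$,
$$B^{a,M}=g(S^a,M)\in M .$$

For $M=m$ this gives $B=m$, which is Assumption 1 of [1]. Within a wider interval, the participant may use the side effects in any way.

**Assumption 2 (Isolation and smoothness in the belief).** For some function $r$ with values in $[0,1]$,
$$\mathbb E(Y^{a,M}\mid U)=r(a,B^{a,M},U).$$
There are constants $\Lambda>0$ and $\Gamma\ge0$, and a function $\lambda$ with $|\lambda|\le\Lambda$, such that
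$$|r(a,b,u)-r(a,a,u)-\lambda(a,u)(b-a)|\le\Gamma(b-a)^2\quad\text{for all }a,b,u.$$

The first part says that the message acts only through the belief, as in Assumption 2 of [1]. The second part holds if $r$ has two bounded derivatives in $b$. No continuity in the dose is required. Because $U$ enters both $s$ and $r$ freely, side effects may affect the outcome directly, and $S$, $B$ and $Y$ may have any common causes.

A *model* specifies the law of $U$, the functions $s,g,r$ and the conditional law of $Y$. A *truthful trial* enrolls independent participants and assigns each a pair $(A,M)$ with $A\in M$. The assignment may use external randomization and the data of earlier participants. The trial records the assignment, $B$ and $Y$. The full information $S$ is private. Two models are *indistinguishable* if they give the same law of $(B^{a,M},Y^{a,M})$ whenever $a\in M$. We allow $B$ to be recorded only to strengthen the lower bounds; our estimators do not use it.

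## 3 Causal effects and target trials

### 3.1 Immunological and behavioral effects of a dose

Write $\mu(a,m)=\mathbb E(Y^{a,m})$. The four-arm trial of [1] observes $\mu$ at the corners of the unit square. Define
$$\tau(a)=\mu(a,a),\qquad \beta(a)=\frac{\partial\mu}{\partial m}(a,a)=\mathbb E\{\lambda(a,U)\}.$$
Thus $\tau$ is the risk among people who know their dose. The function $\beta$ is the effect of slightly raising the believed dose while the actual dose is fixed. The cumulative behavioral and immunological effects are
$$\psi_B=\int_0^1\beta(a)\,da,\qquad \psi_I=\tau(1)-\tau(0)-\psi_B .$$
They sum to the total effect. If $\mu$ is continuously differentiable, then
$$\psi_I=\int_0^1\frac{\partial\mu}{\partial a}(a,a)\,da. \tag{1}$$
Hence $\psi_I$ adds up the effects of small increases in dose, each made with the belief held fixed. It is zero if the vaccine acts only through belief, and negative if $\partial\mu/\partial a<0$. As in the four-arm trial, "immunological" covers every pathway that does not pass through belief.

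### 3.2 The window trial

For a width $\delta\in(0,1]$, the trial $\mathcal T_\delta$ draws $A$ uniformly from $[0,1]$ and an independent $V$ uniformly from $(-1/2,1/2)$. It sets
$$X=A+\delta V,\qquad M=[X-\delta/2,\;X+\delta/2]\cap[0,1],\qquad Z=\operatorname{sign}(V).$$
The message is always true, and the procedure can be explained to participants in full. For a weight function $w:[0,1]\to[-1,1]$, define the observable contrast
$$\phi_\delta(w)=\frac4\delta\,\mathbb E_\delta\{w(A)Z(Y-1/2)\}.$$
It compares participants with the same dose whose windows were shifted up or down.

If participants always believed the center $X$, this contrast would approximate $\int w\beta$. They may instead use their side effects to locate the dose within the window. That moves the belief by an amount of order $\delta$, the same order as the shift itself. A narrow window is therefore not sufficient by itself.

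### 3.3 Identification

Let $A$ be uniform and independent of $U$, and let $S=S^A$. With $I$ denoting mutual information in nats, define
$$H_J=I(\lfloor2^JA\rfloor;S),\qquad h=\limsup_{J\to\infty}\frac{H_J}{J}.$$
Here $H_J$ is what the participant learns about the first $J$ binary digits of the dose. We always have $0\le h\le\log2$.

**Assumption 3 (Zero information rate).** $h=0$.

This holds whenever $I(A;S)<\infty$. For example, suppose that $S$ consists of baseline traits and a sensation with at most $N$ levels. Then $I(A;S)\le\log N$, however the sensation depends on the dose and on $U$. Human judgments of a single stimulus typically carry two or three bits [17]. Assumption 3 allows every participant to distinguish placebo from full dose with certainty.

**Theorem 1.** *Under Assumptions 1 and 2, for every $w:[0,1]\to[-1,1]$ and every $J\ge1$,*
$$\frac1J\sum_{j=1}^J\left|\phi_{2^{-j}}(w)-\int_0^1w(a)\beta(a)\,da\right|\le\Lambda\sqrt{\frac{8(H_{J+1}+\log4)}{J}}+\frac{2\Lambda+4\Gamma}{J}. \tag{2}$$
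*If Assumption 3 also holds, then*
$$\psi_B=\lim_{J\to\infty}\frac1J\sum_{j=1}^J\phi_{2^{-j}}(1).$$
*In that case, consider one trial that gives positive probability to each $\mathcal T_{2^{-j}}$ and to open-label placebo and full dose. It identifies $\psi_B$ and $\psi_I$, and it identifies $\beta$ and $\tau$ almost everywhere.*

See Appendix A for a proof. The bias at one width is controlled by what the participant learns about one digit of the dose, and the chain rule bounds the sum of these amounts. Confounding matters only through the number $\lambda(A,U)$. That number can be replaced by a single random sign, which is the same for all widths.

### 3.4 The threshold is sharp

One might hope that a better design, or a blinding assessment, would make Assumption 3 unnecessary. The next result shows that it would not.

**Theorem 2.** *Fix $0<\Lambda\le1$, $\Gamma\ge0$ and $0\le h_0\le\log2$. Consider the models that satisfy Assumptions 1 and 2 with these constants and have $h\le h_0$. Let $\operatorname{gap}(h_0)$ be the supremum of the difference in $\psi_B$ between two such models that are indistinguishable. Then*
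$$\frac{\Lambda\sqrt{h_0}}{272}\le\operatorname{gap}(h_0)\le6\Lambda\sqrt{h_0}.$$
*The same holds for $\psi_I$. In particular, the effects are identified over this class if and only if $h_0=0$.*

See Appendix B for a proof. In the two models used for the lower bound, the law of the belief given the message does not depend on the dose. A blinding assessment would therefore look perfect in both. Yet the vaccine does nothing in one model, while in the other it protects and behavior cancels the protection.

### 3.5 Relation to the four-arm estimands

Theorem 1 recovers everything about a smooth $\mu$ that our assumptions allow.

**Proposition 1.** *Let $\mu_0,\mu_1:[0,1]^2\to(0,1)$ be twice continuously differentiable, with the same $\tau$ and the same $\beta$. Then they are the mean risks of two indistinguishable models that satisfy Assumptions 1 and 2, for some $\Lambda$ and $\Gamma$, and have $I(A;S)<\infty$.*

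See Appendix B for a proof. In particular, $\mu(1,0)$ and $\mu(0,1)$ are not identified without further structure. Familiar restrictions do identify them. Following [1], let $VE(m)=1-\mu(1,m)/\mu(0,m)$.

**Proposition 2.** *Suppose that $\mu$ is continuously differentiable.*

*(a) If $\mu(a,m)=f_1(a)+f_2(m)$, then $\psi_I=\mu(1,m)-\mu(0,m)$ for every $m$.*

*(b) If $\mu(a,m)=f_1(a)f_2(m)>0$, then for every $m$,*
$$VE(m)=1-\frac{\tau(1)}{\tau(0)}\exp\left\{-\int_0^1\frac{\beta(a)}{\tau(a)}\,da\right\}.$$

*(c) Let $v(m)$ be the value of the behavior adopted under belief $m$, in units of the cost of one infection. Suppose that acting on a false belief never helps, so that $m\mapsto v(m)-\mu(a,m)$ is largest at $m=a$. Then $W(a)=v(a)-\tau(a)$ satisfies $W(1)-W(0)=-\psi_I$.*

See Appendix C for a proof. Case (b) says that behavior multiplies risk by the same factor at every dose, as in the first numerical example of [1]. In cases (a) and (b), Theorem 1 recovers all four means of the deceptive trial.

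Part (c) is the envelope theorem [18], and it allows dose and belief to interact. It shows that $-\psi_I$ is the benefit of vaccination to a well-informed recipient, counting both infections avoided and activities resumed.

### 3.6 Time-varying beliefs

The same design covers beliefs that change during follow-up. Let $B^{a,M}\in M^K$ be the beliefs in $K$ periods, given by any function of $(a,M,U)$. Let $r$ depend on this vector, and replace the inequality in Assumption 2 by
$$\Big|r(a,b,u)-r(a,(a,\dots,a),u)-\sum_k\lambda_k(a,u)(b_k-a)\Big|\le\Gamma\max_k(b_k-a)^2,$$
where $\sum_k|\lambda_k|\le\Lambda$. Then $\beta(a)=\sum_k\mathbb E\{\lambda_k(a,U)\}$.

Let $g$ take values in $M^K$, and let $\gamma_\delta$ be the probability in $\mathcal T_\delta$ that $B\ne g(S^A,M)$. This probability allows for feedback, in which an early error in the believed dose changes later sensations.

**Proposition 3.** *In this setting, (2) holds with $\log4$ replaced by $\log(4K)$ and with $4\Lambda J^{-1}\sum_{j\le J}\gamma_{2^{-j}}$ added to the right-hand side. The effects are therefore identified if $h=0$ and $\gamma_\delta\to0$ as $\delta\to0$.*

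See Appendix A for a proof.

## 4 Estimation

If participant $i$ is assigned width $\delta_i$, we estimate $\psi_B$ by
$$\hat\psi_B=\frac1n\sum_{i=1}^n\frac{4Z_i(Y_i-1/2)}{\delta_i}. \tag{3}$$
To estimate $\psi_I$, we subtract (3) from the difference in means between the open-label arms. No regression or propensity model is needed.

The attainable accuracy depends on what is known about the side effects. Besides a bound on their information, we consider the following condition.

**Assumption 4 (Nearby doses usually feel the same).** For all $a,a'$,
$$\Pr(S^a\ne S^{a'})\le L|a-a'|,\qquad\mathbb E|\lambda(a,U)-\lambda(a',U)|\le\Gamma|a-a'|.$$

The first inequality holds when symptoms appear at personal thresholds whose expected number per unit dose is at most $L$. It is compatible with complete unblinding as soon as $L\ge1$.

Among the models that satisfy Assumptions 1 and 2 with given $\Lambda$ and $\Gamma$, let $\mathcal P_H$ be those with $I(A;S)\le H$, and let $\mathcal Q_L$ be those that satisfy Assumption 4. For a class $\mathcal P$, define
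$$R_n(\mathcal P)=\inf\ \sup_{\mathcal P}\ \mathbb E|\hat\psi-\psi|.$$
The infimum is over all truthful trials with $n$ participants and all estimators, and $\psi$ is either $\psi_B$ or $\psi_I$.

**Theorem 3.** *There are universal constants $0<c<C$ with the following property. For fixed $0<\Lambda\le1$, $\Gamma\ge0$, $H\ge1$ and $L\ge1$, and all sufficiently large $n$,*
$$c\,\Lambda\sqrt{\frac H{\log n}}\le R_n(\mathcal P_H)\le C\,\Lambda\sqrt{\frac H{\log n}}, \tag{4}$$
$$c\sqrt{\Lambda L}\;n^{-1/4}\le R_n(\mathcal Q_L)\le C\sqrt{\Lambda L+\Gamma}\;n^{-1/4}. \tag{5}$$
*Estimator (3) attains (4) when the width is drawn uniformly from $\{2^{-1},\dots,2^{-J}\}$ with $J=\lfloor\frac14\log_2n\rfloor$. It attains (5) with the single width $(\Lambda L+\Gamma)^{-1/2}n^{-1/4}$.*

See Appendices A and B for a proof. The lower bounds use models in which $\mu$ is linear. A deceptive four-arm trial would estimate both effects in those models at rate $n^{-1/2}$. The slower rates are thus a cost of telling the truth, and they remain even when $\mu$ is known to be linear.

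## 5 Example

Suppose that each participant has a threshold $T$, uniform on $(0,1)$, and develops a fever exactly when the dose exceeds $T$. Participants know their thresholds. They believe the midpoint of the doses compatible with the message and their fever status. Let
$$r(a,b,u)=0.20-0.15a+0.10b.$$
Then $\psi_I=-0.15$, $\psi_B=0.10$, $VE(0)=75\%$ and $VE(1)=50\%$.

In a conventional trial, all vaccine recipients and no placebo recipients have a fever, so everyone knows their arm. The trial reports a risk difference of $-0.05$ and an efficacy of 25%. Adjustment for belief is impossible because $B=A$.

However, $I(A;S)\le\log2$, and Assumption 4 holds with $L=1$. Appendix C shows that
$$\phi_\delta(1)=0.10\left(1-\delta+\tfrac7{24}\delta^2\right). \tag{6}$$
The exact means of the resulting estimators of $\psi_I$ are as follows.

| Design | Conventional | $\delta=1/2$ | $\delta=1/4$ | $\delta=1/8$ | $\delta=1/16$ | True value |
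|---|---|---|---|---|---|---|
| Mean | −0.050 | −0.107 | −0.127 | −0.138 | −0.144 | −0.150 |

The standard deviation of (3) is at most $2/(\delta\sqrt n)$. Halving the width roughly halves the bias and doubles this bound.

## 6 Discussion

Blinding is usually judged by whether participants can tell the treatment from placebo. For a divisible treatment, the separation of immunological and behavioral effects depends on a much weaker property: participants must learn a vanishing fraction of the digits of their dose. Under that property, neither unconfounded beliefs nor reliable self-reports are needed.

The approach has limitations. First, intermediate doses must be feasible and ethical, and participants must believe the stated interval. Second, risk must respond smoothly to the believed dose, which excludes participants who change their behavior abruptly at some stated dose. Third, the cumulative effects can differ from the four-arm contrasts when dose and belief interact, and Proposition 1 shows that those contrasts are then out of reach in general. Fourth, the rates are slow, so the design needs large trials. The logarithmic rate marks what is possible in principle, and a practical trial would rely on a condition like Assumption 4. By Theorem 3, faster rates require further assumptions, richer data on what participants know, or deception.

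## References

1. M. Stensrud, D. Nevo and U. Obolski. Distinguishing immunological and behavioral effects of vaccination. arXiv:2311.08335, 2023.
2. B. P. Gonçalves, P. L. Olliaro, S. G. Sullivan and B. J. Cowling. Natural direct effects of vaccines and post-vaccination behaviour. arXiv:2602.15095, 2026.
3. R. Axelrod, U. Obolski and D. Nevo. Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296, 2025.
4. M. Matvey et al. Modifying informed consent to help address functional unmasking in psychedelic clinical trials. *JAMA Psychiatry*, 2025.
5. G. Loewinger et al. Causal inference in studies with functional unmasking: psychedelics and beyond. Preprint, 2025.
6. D. A. Xu et al. Proximal reconciliation of conflicting trials with unmeasured unblinding. arXiv:2611.39063, 2026.
7. L. Etievant. Using nontargeted HPV infections in studies with risk compensation. arXiv:2605.11768, 2026.
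8. A. Malani. Identifying placebo effects with data from clinical trials. *Journal of Political Economy*, 114, 2006.
9. S. Chassang, E. Snowberg, B. Seymour and C. Bowles. Accounting for behavior in treatment effects: new applications for blind trials. *PLoS ONE*, 10, 2015.
10. S. Ogawa and K. Onishi. Placebo and belief effects: optimal design for randomized trials. Working paper, Northwestern University.
11. G. Chemla and C. A. Hennessy. Controls, belief updating, and bias in medical RCTs. *Journal of Economic Theory*, 184, 2019.
12. Y. Kawakami and J. Tian. Cumulative natural direct and indirect effects for causal mediation analysis. arXiv:2606.22165, 2026.
13. R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.
14. M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175, 2012.
15. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
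16. S. Wager and K. Xu. Experimenting in equilibrium. *Management Science*, 67, 2021.
17. G. A. Miller. The magical number seven, plus or minus two. *Psychological Review*, 63, 1956.
18. P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.
19. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proofs of the positive results

We use the chain rules for mutual information and Kullback–Leibler divergence. We also use the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ [19, Chapter 2]. For a random sign with mean $z$, they give
$$z^2/2\le\mathrm{KL}(\text{sign with mean }z\,\|\,\text{fair sign})\le z^2. \tag{A1}$$

### A.1 Proof of Theorem 1

*Step 1: the bias at one width.* In $\mathcal T_\delta$, put $\rho=2(B-X)/\delta$. By Assumption 1, $\rho$ is a function of $(S,X)$, $|\rho|\le1$ and $|B-A|\le\delta$. By Assumption 2,
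$$\mathbb E(Y\mid A,U,V)=r(A,A,U)+\lambda(A,U)\left(\delta V+\frac{\delta\rho}2\right)+e,\qquad|e|\le\Gamma\delta^2.$$
The variable $V$ is independent of $(A,U)$, with $\mathbb E(Z)=0$ and $\mathbb E(ZV)=1/4$. Therefore
$$\left|\phi_\delta(w)-\int w\beta-2\,\mathbb E\{w(A)\lambda(A,U)Z\rho\}\right|\le4\Gamma\delta. \tag{A2}$$

Call the window *interior* if $[X-\delta/2,X+\delta/2]\subset[0,1]$. We have
$$\Pr(X-\delta/2<0)=\mathbb E\{\delta(1/2-V)\}=\delta/2,$$
and the same holds at the right end. So the window is interior except with probability at most $\delta$.

*Step 2: coupling the widths.* Let $\Theta$ be uniform on $[0,1)$ and independent of $(A,U)$. Let $D_j$ be the half-open cell of the grid $\Theta+2^{-j}\mathbb Z$ that contains $A$, and let $X_j$ be its center. Put $Z_j=1$ if $A<X_j$, and $Z_j=-1$ otherwise.

Given $(A,U)$, the variable $2^j(X_j-A)$ is uniform on $(-1/2,1/2]$. Hence $(A,U,X_j,Z_j)$ has the law of $(A,U,X,Z)$ in $\mathcal T_{2^{-j}}$. Write $\rho_j$ for the corresponding $\rho$.

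The cells are nested. With $\mathcal F_j=\sigma(\Theta,D_j)$, we thus have $\mathcal F_{j+1}=\mathcal F_j\vee\sigma(Z_j)$. Given $\mathcal F_j$, the dose is uniform on $D_j\cap[0,1]$. So $Z_j$ is conditionally a fair sign whenever $D_j$ is interior.

*Step 3: replacing the confounder by one bit.* Using independent auxiliary randomness, draw $\xi\in\{-1,1\}$ with
$$\mathbb E(\xi\mid A,U,\Theta)=w(A)\lambda(A,U)/\Lambda.$$
The same $\xi$ is used for every $j$. Define
$$z_j=\mathbb E(Z_j\mid\mathcal F_j,S,\xi),\qquad i_j=I(Z_j;S,\xi\mid\mathcal F_j).$$
The product $\xi\rho_j$ is determined by $(\mathcal F_j,S,\xi)$ and is bounded by one in absolute value. Hence
$$|\mathbb E\{w(A)\lambda(A,U)Z_j\rho_j\}|=\Lambda|\mathbb E(\xi\rho_jZ_j)|\le\Lambda\,\mathbb E|z_j|.$$
The information $i_j$ is the expected divergence of the law of $Z_j$ given $(\mathcal F_j,S,\xi)$ from its law given $\mathcal F_j$. Restricting this expectation to interior cells and applying (A1) gives
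$$\mathbb E(z_j^2\,1\{D_j\text{ interior}\})\le2i_j.$$
Thus $\mathbb E|z_j|\le\sqrt{2i_j}+2^{-j}$. Together with (A2), this yields
$$\left|\phi_{2^{-j}}(w)-\int w\beta\right|\le\Lambda\sqrt{8i_j}+(2\Lambda+4\Gamma)2^{-j}. \tag{A3}$$

*Step 4: summing the information.* Given $\Theta$, the cell $D_{J+1}$ carries the same information as $(D_1,Z_1,\dots,Z_J)$. Since $\xi$ has entropy at most $\log2$, the chain rule gives
$$\sum_{j=1}^Ji_j\le I(D_{J+1};S,\xi\mid\Theta)\le I(D_{J+1};S\mid\Theta)+\log2.$$
Given $\Theta$ and $\lfloor2^{J+1}A\rfloor$, the cell $D_{J+1}$ takes at most two values. Also, $\Theta$ is independent of $(A,S)$. It follows that
$$I(D_{J+1};S\mid\Theta)\le I(\lfloor2^{J+1}A\rfloor;S\mid\Theta)+\log2=H_{J+1}+\log2.$$
So $\sum_{j\le J}i_j\le H_{J+1}+\log4$. Averaging (A3) over $j$ and applying the Cauchy–Schwarz inequality proves (2).

*Step 5: identification.* If $h=0$, the right-hand side of (2) tends to zero. This identifies $\int w\beta$ for every $w$, and hence identifies $\psi_B$ and, almost everywhere, $\beta$. Assumption 2 also gives
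$$\left|\mathbb E_\delta\{w(A)Y\}-\int w\tau\right|\le\Lambda\delta+\Gamma\delta^2,$$
which identifies $\tau$ almost everywhere. The open-label arms identify $\tau(0)$ and $\tau(1)$, and hence $\psi_I$. ∎

### A.2 Proof of Proposition 3

Inequality (A2) holds with $\lambda\rho$ replaced by the inner product of $(\lambda_k)_{k\le K}$ and the vector $\rho$ with entries $2(B_k-X)/\delta\in[-1,1]$. Replace $B$ by $g(S,M)$ in this vector. That changes the inner product by at most $2\Lambda$, on an event of probability $\gamma_\delta$. It therefore adds at most $4\Lambda\gamma_\delta$ to the right-hand side of (A2).

The vector $w(A)(\lambda_k(A,U))_{k\le K}/\Lambda$ lies in the unit ball of $\ell^1$. It is therefore the conditional mean of a random vector $\xi$ whose values are the $2K$ signed coordinate vectors. Then $|\xi\cdot\rho|\le1$, and $\xi$ has entropy at most $\log(2K)$. Steps 2 to 5 apply with this $\xi$. ∎

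### A.3 Proof of the upper bounds in Theorem 3

For (4), inequality (2) with $w=1$ bounds the bias of (3) by
$$\Lambda\sqrt{8(H+\log4)/J}+(2\Lambda+4\Gamma)/J.$$
Each summand in (3) is bounded by $2^{J+1}$ in absolute value, so the standard deviation is at most $2n^{-1/4}$. The first bias term dominates as $n\to\infty$. Since $H\ge1$, this gives the upper bound.

For (5), condition on an interior window with center $X$. The dose is then uniform on the window and independent of $U$. Pair each dose $a$ in the lower half with $a'=a+\delta/2$. By Assumption 4,
$$\big|\mathbb E_U\{\lambda(a,U)\rho(S^a,X)-\lambda(a',U)\rho(S^{a'},X)\}\big|\le(\Gamma+2\Lambda L)\delta/2.$$
Each half has conditional probability $1/2$, and the remaining windows have probability at most $\delta$. Hence
$$|\mathbb E\{\lambda(A,U)Z\rho\}|\le(\Gamma+2\Lambda L)\delta/4+\Lambda\delta.$$
By (A2) and $L\ge1$, the bias is at most $5(\Lambda L+\Gamma)\delta$. The standard deviation is at most $2/(\delta\sqrt n)$. The stated width is at most one for large $n$, and it gives expected error at most $7\sqrt{\Lambda L+\Gamma}\,n^{-1/4}$.

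For $\psi_I$, assign a quarter of the participants to each open-label arm. This changes the constants and adds an error of order $n^{-1/2}$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 A masking construction

Fix $\kappa>0$ and two functions $\mu_0,\mu_1:[0,1]^2\to[2\kappa,1-2\kappa]$. Put $\Delta=\mu_1-\mu_0$. Let $\xi_1,\xi_2$ be independent fair signs, which represent personal traits. The information $S^a$ consists of these traits, an independent uniform random number, and a signal $T^a$ that is independent of all three. Thus only the signal carries information about the dose.

We define two models with binary outcomes and the same $U$, $s$ and $g$. Their risks are
$$r_0(a,b,U)=\mu_0(a,b),\qquad r_1(a,b,U)=\mu_1(a,b)+\kappa\xi_1b+\kappa\xi_2.$$
Both lie in $[0,1]$, and their means are $\mu_0$ and $\mu_1$.

For an interval $N\subset[0,1]$ with center $x$ and length $d>0$, write $\Delta_\pm(a)=\Delta(a,x\pm d/2)$ and set
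$$p_N(a)=-\frac{\Delta_+(a)+\Delta_-(a)}{\kappa d},\qquad q_N(a)=-\frac{\Delta_+(a)-\Delta_-(a)}{2\kappa}-x\,p_N(a).$$

**Lemma B1.** *Fix $a\in M$. Suppose that the participant computes from $(T^a,M)$ an interval $N\subset M$ of positive length, which is nonrandom given $(a,M)$, and statistics $G_1,G_2$ such that*
$$|G_1|+|G_2|\le1,\qquad\mathbb E(G_1)=p_N(a),\qquad\mathbb E(G_2)=q_N(a).$$
*Let the participant believe the upper endpoint of $N$ with probability $(1+\xi_1G_1+\xi_2G_2)/2$, and the lower endpoint otherwise. Then $B$ is uniform on the two endpoints, and $(B,Y)$ has the same law in both models.*

*Proof.* Write $B=x+\sigma d/2$ with $\sigma=\pm1$. By independence,
$$\mathbb E(\sigma)=0,\qquad\mathbb E(\xi_1\sigma)=p_N(a),\qquad\mathbb E(\xi_2\sigma)=q_N(a).$$
The difference in risks is $F=\Delta(a,B)+\kappa\xi_1B+\kappa\xi_2$. It satisfies
$$\mathbb E(F)=\frac{\Delta_++\Delta_-}2+\frac{\kappa d}2\,p_N=0,\qquad\mathbb E(\sigma F)=\frac{\Delta_+-\Delta_-}2+\kappa x\,p_N+\kappa q_N=0.$$
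Hence $\mathbb E(F\mid B)=0$. Since $Y$ is binary, the joint laws agree. ∎

In the constructions below, we specify beliefs for truthful pairs $(a,M)$. Wherever a rule is otherwise undefined, the participant believes the midpoint of $M$.

### B.2 The linear case

Let $\kappa=\Lambda/8$, $\mu_0=1/2$ and $\mu_1=1/2+\varepsilon(m-a)$, where $0<\varepsilon\le\kappa$. Both models satisfy Assumption 2 with $\Gamma=0$, with $|\lambda|\le\Lambda$, and with $\lambda$ not depending on $a$. Both have total effect zero. Their values of $\psi_B$ differ by $\varepsilon$, as do their values of $\psi_I$.

Fix $d_0\ge0$ and $\bar G\ge1$. Suppose that, for every message $M$ with center $x$ and length $d>d_0$, the participant can compute a statistic $G$ from $(T^a,M)$ such that
$$\mathbb E(G)=\frac{2(a-x)}d,\qquad|G|\le\bar G\qquad\text{for all }a\in M. \tag{B1}$$
Take
$$\varepsilon=\frac{\kappa}{3\bar G},\qquad N=M,\qquad G_1=\frac\varepsilon\kappa G,\qquad G_2=-\frac{\varepsilon d}{2\kappa}-xG_1. \tag{B2}$$
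These statistics have means $p_N(a)$ and $q_N(a)$, and
$$|G_1|+|G_2|\le(\varepsilon/\kappa)(2\bar G+1/2)\le1.$$
By Lemma B1, the two models give the same data for all such messages.

For messages with $d\le d_0$, let $B=x$. The outcome then has mean $1/2$ in the first model and $1/2+\varepsilon(x-a)$ in the second. By (A1), the divergence is at most $\varepsilon^2d_0^2$.

Let $P_0$ and $P_1$ be the laws of the data in any truthful trial. The assignment rule is the same under both models, so the chain rule gives
$$\mathrm{KL}(P_1\|P_0)\le n\varepsilon^2d_0^2.$$
If this is at most $1/2$, then $\mathrm{TV}(P_0,P_1)\le1/2$. For any estimator, the expected absolute errors in the two models sum to at least $\varepsilon(1-\mathrm{TV})$. Consequently,
$$n\varepsilon^2d_0^2\le\tfrac12\quad\Longrightarrow\quad\text{the expected error is at least }\varepsilon/4\text{ in one of the models.} \tag{B3}$$

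### B.3 A weak signal at every scale

Let $\operatorname{tri}(v)=\operatorname{dist}(v,4\mathbb Z)-1$. This function has range $[-1,1]$ and period $4$. It is linear with slope $\pm1$ on each interval $[2k,2k+2]$.

Fix $\omega\in(0,1]$ and $J\in\{1,2,\dots,\infty\}$. Let $T^a$ consist of independent signs $T^a_{j,e}$, for $0\le j<J$ and $e\in\{0,1\}$, with
$$\mathbb E(T^a_{j,e})=\omega\operatorname{tri}(2^ja-e).$$
They are generated from uniform variables in $U$ that the participant does not observe.

Take $d_0=2^{-J}$, read as zero when $J=\infty$. A message of length $d>d_0$ satisfies $2^{-j-1}<d\le2^{-j}$ for some $j<J$. It is contained in $2^{-j}[k,k+2]$, where $k=\lfloor2^j\min M\rfloor$. Let $e$ be the parity of $k$. Then $a\mapsto\operatorname{tri}(2^ja-e)$ is linear on $M$, with slope $\eta2^j$ for some $\eta=\pm1$. The statistic
$$G=\frac{2\eta\{T^a_{j,e}-\omega\operatorname{tri}(2^jx-e)\}}{\omega\,2^jd}$$
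satisfies (B1) with $\bar G=8/\omega$. By (B2), we obtain $\varepsilon=\Lambda\omega/192$.

The mutual information $I(A;T)$ is at most the expected divergence of the law of $T$ given $A$ from any fixed law. Taking independent fair signs as that law and using (A1) gives
$$I\big(A;(T_{j,e})_{j<J',\,e\in\{0,1\}}\big)\le2J'\omega^2\qquad\text{for every finite }J'\le J. \tag{B4}$$

### B.4 Proof of Theorem 2

Indistinguishable models have the same contrasts $\phi_\delta$. Applying (2) to both and letting $J\to\infty$ gives
$$\operatorname{gap}(h_0)\le2\Lambda\sqrt{8h_0}\le6\Lambda\sqrt{h_0}.$$
They also have the same total effect, so the gaps for $\psi_B$ and $\psi_I$ are equal.

For the lower bound, let $h_0>0$ and use Section B.3 with $J=\infty$ and $\omega=\sqrt{h_0/2}$. Since $d_0=0$, the two models are indistinguishable. Their effects differ by $\Lambda\omega/192\ge\Lambda\sqrt{h_0}/272$.

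It remains to bound the information rate. Fix $k$, and let $A'$ and $A''$ be the integer and fractional parts of $2^kA$. They are independent. For $j\ge k+2$, the mean of $T_{j,e}$ depends on $A$ only through $A''$. Given $A''$, these signs are therefore independent of $A'$ and the remaining signs. Writing $T_{<}$ for the signs with $j<k+2$, we obtain from (B4) that
$$H_k=I(A';T)\le I(A';T\mid A'')=I(A';T_{<}\mid A'')\le I(A;T_{<})\le2(k+2)\omega^2.$$
Hence $h\le2\omega^2=h_0$. ∎

### B.5 Proof of the lower bounds in Theorem 3

For (4), use Section B.3 with $J=\lceil\log_2n\rceil$ and $\omega=\sqrt{H/(2J)}$. For large $n$ we have $\omega\le1$. By (B4), both models belong to $\mathcal P_H$. Since $d_0\le1/n$, (B3) applies and gives
$$R_n(\mathcal P_H)\ge\frac{\Lambda}{768}\sqrt{\frac H{2J}}.$$

For (5), let $V'$ be uniform on $[0,1)$ and take $T^a=(V',\lfloor La+V'\rfloor)$. The second component is an integer, is nondecreasing in $a$, and has mean $La$. Hence $\Pr(S^a\ne S^{a'})\le L|a-a'|$, and both models belong to $\mathcal Q_L$.

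Put $d_0=(\kappa L)^{-1/2}n^{-1/4}$, so that $Ld_0\le1$ for large $n$. For $d>d_0$, the statistic
$$G=\frac{2(\lfloor La+V'\rfloor-\lfloor Lx+V'\rfloor)}{Ld}$$
has mean $2(a-x)/d$ and satisfies $|G|\le1+2/(Ld)\le3/(Ld_0)$. Thus (B1) holds with $\bar G=3/(Ld_0)$, and (B2) gives $\varepsilon=\kappa Ld_0/9$. Then $n\varepsilon^2d_0^2=1/81$, and (B3) yields
$$R_n(\mathcal Q_L)\ge\frac{\sqrt{\kappa L}}{36}\,n^{-1/4}.\qquad∎$$

### B.6 Proof of Proposition 1

Choose $\kappa>0$ so that $\mu_0$ and $\mu_1$ take values in $[2\kappa,1-2\kappa]$. By hypothesis, $\Delta$ and $\partial\Delta/\partial m$ vanish on the diagonal. Differentiating $\Delta(a,a)=0$ shows that $\partial\Delta/\partial a$ vanishes there too. So there is a constant $C_0$ with
$$|\Delta(a,m)|\le C_0(m-a)^2,\qquad\left|\frac{\partial\Delta}{\partial a}(a,m)\right|\le C_0|m-a|.$$
On any interval $N$ of length $d\in(0,1]$, both functions $f=p_N$ and $f=q_N$ therefore satisfy $|f|\le3C_0d/\kappa$ and $|f'|\le3C_0/\kappa$.

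Choose a positive integer $Q\ge12C_0/\kappa$, and let $V'$ be uniform on $[0,1)$. Put
$$k=\lfloor Qa\rfloor,\qquad t=(k+V')/Q,\qquad T^a=(V',\,k,\,1\{a>t\}).$$
Given $V'$, the signal takes finitely many values, so $I(A;S)\le\log(2Q+2)$.

Let $N=M\cap[k/Q,(k+1)/Q]$, which contains $a$. If $N=\{a\}$, set $B=a$. The two models then agree because $\Delta(a,a)=0$. Otherwise let $\ell=\min N$, and for $f\in\{p_N,q_N\}$ use the statistic
$$f(\ell)+Q^{-1}f'(t)\,1\{\ell\le t<a\}.$$
It is a function of $(T^a,M)$. Its mean is $f(a)$, because $t$ is uniform on an interval of length $1/Q$ that contains $N$. Its absolute value is at most $6C_0/(\kappa Q)\le1/2$. By Lemma B1, the two models are indistinguishable. Both satisfy Assumption 2 by Taylor's theorem. ∎

## Appendix C: Interpretation and details for the example

### C.1 Proof of Proposition 2

Part (a) follows from (1).

For (b), we have $\beta(a)/\tau(a)=f_2'(a)/f_2(a)$, so the exponential equals $f_2(0)/f_2(1)$. Multiplying by $\tau(1)/\tau(0)$ gives $f_1(1)/f_1(0)=1-VE(m)$.

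For (c), optimality at $a'$ and at $a$ gives
$$-\{\mu(a',a)-\mu(a,a)\}\le W(a')-W(a)\le-\{\mu(a',a')-\mu(a,a')\}.$$
Divide by $a'-a$ and let $a'\to a$. Since $\mu$ is continuously differentiable, $W'(a)=-(\partial\mu/\partial a)(a,a)$. Integrating and using (1) completes the proof. ∎

### C.2 Derivation of (6)

Let $\alpha_-=A-\min M$ and $\alpha_+=\max M-A$. Averaging the belief over the threshold gives
$$\mathbb E(B-A\mid A,V)=\frac{\alpha_+-\alpha_-}2+\frac{\alpha_-^2-\alpha_+^2}4.$$
The reflection $(A,V)\mapsto(1-A,-V)$ exchanges $\alpha_-$ and $\alpha_+$ and changes the sign of $Z$. Hence
$$\mathbb E\{Z(B-A)\}=\mathbb E\{Z(\alpha_+-\alpha_+^2/2)\}.$$
We have $\alpha_+=\min(1-A,D)$, where $D=\delta(1/2+V)$ is uniform on $(0,\delta)$. Averaging over $A$ turns the last expression into $\mathbb E\{Z(D-D^2+D^3/3)\}$. Since
$$\mathbb E(ZD^k)=\frac{\delta^k(1-2^{-k})}{k+1},$$
this equals $\delta/4-\delta^2/4+7\delta^3/96$. Multiplying by $0.10\times4/\delta$ gives (6). ∎
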